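# ON THE SHARP BIAS OF THE EXPONENTIALIZED STOCHASTIC APPROXIMATION EXPECTATION MAXIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** To run the Stochastic Approximation EM algorithm outside the curved exponential family, one often replaces $m$ parameters by Gaussian latent variables of variance $\sigma^2$. Debavelaere and Allassonnière bounded the resulting bias by $c\sigma^{2/(l+2)}$ for small $\sigma$, where $l$ measures the flatness of the likelihood. We give bounds valid for every $\sigma$. If the negative log-likelihood is self-concordant with constant $M$, the bias, measured in standard errors, is at most $M$ times the trace of the EM speed matrix, hence at most $Mm$. There is no restriction on the dimension, and a Poisson likelihood gives equality in the first bound for every $\sigma$. Without log-concavity, we compute the bias for $n$ observations uniformly in $\sigma$: it is of order $(n+\sigma^{-2})^{-1}$. Finally, we find the optimal exponent at degenerate critical points, and show that the hypothesis of the earlier bound must be strengthened in dimension two.

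**Mathematics Subject Classification.** 62F12, 62L20.

*Keywords and phrases:* Expectation maximization, curved exponential family, self-concordance, Gaussian smoothing.

## 1. INTRODUCTION

The Stochastic Approximation Expectation Maximization (SAEM) algorithm [9] is a standard way to maximize the likelihood $g$ of a latent variable model. Its classical convergence theory requires a complete model in the curved exponential family, which excludes many mixed effects models. Kuhn and Lavielle [13] restore this property by treating the offending parameter $\psi\in\mathbb R^m$ as a latent variable with law $\mathcal N(\bar\psi,\sigma^2I)$. The algorithm then maximizes a Gaussian smoothing of $g$, and its limit is biased.

Debavelaere and Allassonnière [8, Thm. 3.5] estimated this bias. They assume that the limits stay in a compact set, that $g$ has finitely many critical points, and that at each of them $g$ has a nonzero derivative of order at most $l$ along every coordinate axis. They state that, for small $\sigma$, the limit is within

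$$c\,\sigma^{2/(l+2)} \tag{1.1}$$

of a critical point. Since a small $\sigma$ nearly freezes the algorithm, they conclude that accuracy has to be traded against speed. Such tuning difficulties are one motivation for gradient-based alternatives [4].

The same smoothing has been studied elsewhere. The expansion of Doucet, Jacob and Rubenthaler [10] yields a bias $O(\sigma^2)$ at a nondegenerate maximum of a fixed smooth likelihood. Jo [11] obtains $o(\sigma)$ for global optimizers when the local profile is $\sum_i|x_i|^a$. For a convex $V=-\log g$, Naldi, Labarrière, Molinari and Villa [16, Thm. 4.3] prove that the limit satisfies $V-\min V\le m$, and $|\nabla V|\le L\sqrt m\,\sigma$ if $\nabla V$ is $L$-Lipschitz. The case $\sigma=\infty$ compares the mean of $g$ with its mode. There, the sharp bound under $\mu$-strong convexity alone is of order $\sqrt{m/\mu}$ [7], and Laplace approximations give finer bounds when the dimension is small enough relative to the sample size [12, 14, 19]. With $n$ observations, the algorithm moves at a speed of order one only when $\sigma^2$ is at least of order $1/n$. None of these results shows that the bias is below the statistical error throughout this range.

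In this paper, we control the bias for all $\sigma$. Our main result, Theorem 3.2, is a non-asymptotic inequality between bias and speed, with the best constant, for self-concordant $V$. It rests on a global inequality for self-concordant functions, (3.5), which is new to our knowledge. Theorem 3.6 drops log-concavity and gives an expansion which is uniform in $\sigma$. In regular models, therefore, a fast choice of $\sigma$ costs nothing at first order. Theorem 4.1 returns to small variances and replaces (1.1) by the optimal rate. We end with a counter example to (1.1) as stated.

## 2. PRESENTATION OF THE EXPONENTIALIZED MODEL

### 2.1. Model and limit points

Let $\Theta\subset\mathbb R^p$ be open, with $p=0$ allowed, and let $x=(\theta,\psi)\in\mathcal X=\Theta\times\mathbb R^m$. As in [8], the likelihood is

$$g(x)=\int \exp\big(-A(\theta)+\langle T(z),\Phi(\theta)\rangle\big)\,h(z,\psi)\,\mu(dz).$$

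For $p=0$, any $g$ with values in $[0,1]$ occurs, as the likelihood of one binary observation. For $y\in\mathbb R^m$ we write $x+y=(\theta,\psi+y)$. The Euclidean norm is $|\cdot|$ and $\xi\sim\mathcal N(0,I_m)$. The likelihood of the exponentialized model is

$$g_\sigma(x)=\mathbb E\,g(x+\sigma\xi).$$

We assume throughout:

- **(H)** $g$ is $C^1$, and $g$ and $\nabla_\theta g$ are bounded on $\Theta'\times\mathbb R^m$ for every compact $\Theta'\subset\Theta$.

Then $g_\sigma$ is $C^1$, with

$$\nabla_\theta g_\sigma(x)=\mathbb E\,\nabla_\theta g(x+\sigma\xi),\qquad \nabla_\psi g_\sigma(x)=\sigma^{-1}\,\mathbb E[\xi\, g(x+\sigma\xi)]. \tag{2.1}$$

Under the hypotheses (M1)–(M5), (SAEM1)–(SAEM4) and (A) listed in [8, Sect. 2.2], the distance from the SAEM iterates to

$$\mathcal L_\sigma=\{x\in\mathcal X : g_\sigma(x)>0,\ \nabla g_\sigma(x)=0\}$$

tends to $0$ almost surely [9]. Our results are deterministic statements about the points of $\mathcal L_\sigma$. They thus apply to any version of the algorithm which converges to this set.

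**Remark 2.1.** We bound the error on $\theta$ too, whereas [8] treats $\theta$ as unaffected. This is needed. If $z\sim\mathcal N(\theta,1)$ and $h(z,\psi)=e^{-(z-\psi)^2/2}g_0(\psi)$, then $g\propto e^{-(\theta-\psi)^2/4}g_0(\psi)$. The two coordinates are equal at the maximum of $g$ and, by (2.1), on $\mathcal L_\sigma$. So they have the same bias.

### 2.2. Speed matrix

Given $x_\sigma\in\mathcal L_\sigma$, let $Y$ have density proportional to $g(x_\sigma+y)e^{-|y|^2/2\sigma^2}$, and set $X=x_\sigma+Y$. The $\psi$-component of $X$ has the law simulated by the algorithm at its limit. We define

$$S_\sigma=I_m-\sigma^{-2}\operatorname{Cov}(Y),\qquad s_\sigma=\operatorname{tr}S_\sigma\le m .$$

The EM update replaces $\bar\psi$ by the conditional mean of $\psi$, and its Jacobian in $\bar\psi$ at $x_\sigma$ is $I-S_\sigma$. Hence $S_\sigma$ is the speed matrix of this update, in the terminology of [15]. Eigenvalues near $0$ mean slow convergence and eigenvalues near $1$ mean fast convergence.

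## 3. DISTANCE BETWEEN THE LIMIT POINT AND THE MAXIMUM LIKELIHOOD FOR ALL VARIANCES

### 3.1. Equations satisfied by the limit

We write $V=-\log g$. The starting point is a classical integration by parts.

**Proposition 3.1.** *Suppose that $g$ is log-concave and let $x_\sigma\in\mathcal L_\sigma$. Then $\mathbb E[\nabla_\psi V(X)Y^\top]=S_\sigma$ and, for all $\zeta\in\mathbb R^{p+m}$,*

$$\mathbb EX=x_\sigma,\qquad \mathbb E\,\nabla V(X)=0,\qquad \mathbb E\langle\nabla V(X),X-\zeta\rangle=s_\sigma. \tag{3.1}$$

*Proof.* Since $g\ge0$ is $C^1$, its gradient vanishes wherever $g$ does. So (2.1) gives $\mathbb EY=0$ and $\mathbb E\nabla_\theta V(X)=0$.

The function $y\mapsto g(x_\sigma+y)$ is bounded and unimodal on every line, so $\int|\partial_{\psi_i}g|\,dy_i$ is bounded uniformly in the other coordinates. We may therefore integrate by parts against $e^{-|y|^2/2\sigma^2}$ and $y_je^{-|y|^2/2\sigma^2}$. This gives

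$$\mathbb E\nabla_\psi V(X)=-\sigma^{-2}\mathbb EY=0,\qquad \mathbb E[\nabla_\psi V(X)Y^\top]=I-\sigma^{-2}\mathbb E[YY^\top].$$

Taking the trace proves the last identity of (3.1) for $\zeta=x_\sigma$. The second identity extends it to every $\zeta$. $\square$

### 3.2. Heuristics

One case can be solved exactly. Take $p=0$, $m=1$ and the Poisson likelihood $g(\psi)=\psi^ae^{-\psi}\mathbf 1_{\psi>0}$, with $a>1$. Its maximum is at $a$, and $\psi V'(\psi)=\psi-a$. So (3.1) with $\zeta=0$ gives

$$x_\sigma-a=s_\sigma\qquad\text{for every }\sigma>0. \tag{3.2}$$

Here the bias equals the speed. In general, (3.1) shows that the bias is determined by the mean of the nonlinear part of $\nabla V(X)$. It also gives the mean of $\langle\nabla V(X),X-\hat x\rangle$, where $\hat x$ maximizes $g$. We therefore look for a pointwise comparison between these two quantities. It must hold on the whole domain, because $X$ need not be close to $\hat x$.

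### 3.3. Sharp upper bound on the bias

Set $H(x)=\nabla^2V(x)$, $\|h\|_x=(h^\top H(x)h)^{1/2}$ and $\|h\|_x^*=(h^\top H(x)^{-1}h)^{1/2}$. We use the self-concordance condition of Nesterov and Nemirovskii [18].

- **(SC)** The set $D=\{g>0\}$ is convex. On $D$, the function $V$ is $C^3$, has a positive definite Hessian, has a minimum $\hat x$, and tends to $+\infty$ at the boundary. Moreover $|\nabla^3V(x)[h,h,h]|\le2M\|h\|_x^3$ for all $x\in D$ and all $h$.

As $H(\hat x)$ is the observed information, the norm $\|\cdot\|_{\hat x}$ counts standard errors.

**Theorem 3.2.** *Assume (SC). For every $\sigma>0$, the set $\mathcal L_\sigma$ is nonempty, and the following holds for each $x_\sigma\in\mathcal L_\sigma$.*

*(i) We have*

$$\|x_\sigma-\hat x\|_{\hat x}\le Ms_\sigma\le Mm\qquad\text{and}\qquad\|\nabla V(x_\sigma)\|^*_{x_\sigma}\le Ms_\sigma. \tag{3.3}$$

*(ii) Suppose $M<1$. Let $G=\nabla^2_\psi V(\hat x)$, with eigenvalues $\lambda_1,\dots,\lambda_m$, and let $\kappa=e^{2M\sqrt m}(1-M^2)^{-2}$. Then*

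$$I-(I+\kappa^{-1}\sigma^2G)^{-1}\preceq S_\sigma\preceq I-(I+\kappa\sigma^2G)^{-1}.$$

*In particular,*

$$\|x_\sigma-\hat x\|_{\hat x}\le M\sum_{i=1}^m\frac{\kappa\sigma^2\lambda_i}{1+\kappa\sigma^2\lambda_i}. \tag{3.4}$$

*(iii) Let $0<M<1$ and $p=0$. For $m=1$, some $g$ satisfying (SC) has $\|x_\sigma-\hat x\|_{\hat x}=Ms_\sigma$ for all $\sigma$. For each $m\ge2$, some $g$ satisfying (SC) has $\|x_\sigma-\hat x\|_{\hat x}\ge Ms_\sigma/\sqrt2$ for all $\sigma$. In both cases $s_\sigma\to m$ as $\sigma\to\infty$.*

**Remark 3.3.** Suppose that $\alpha nI\preceq H\preceq BnI$ and $\|\nabla^3V\|\le Bn$, with $n$ large and $m\le n$. Then (SC) holds with $M=B/(2\alpha^{3/2}\sqrt n)$, and $\kappa$ is bounded. The bound (3.4) is of order

$$\frac m{\sqrt n}\min(1,n\sigma^2),$$

whatever $p$ is. The bounds of [16], which need no third derivative, give $\sqrt m\min(1,\sqrt n\sigma)$ in the same units. The choice $\sigma^2\ge\kappa/(\alpha n)$ gives $S_\sigma\succeq I/2$, with a negligible bias if $m=o(\sqrt n)$. By (iii), the condition $Mm\to0$ is necessary for the bias to vanish uniformly over $\sigma$ and over the class (SC).

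**Remark 3.4.** The limits are automatically bounded. For $p=0$, dominated convergence in $x_\sigma=\mathbb EX$ then shows that $x_\sigma$ tends to the mean of $g/\int g$ as $\sigma\to\infty$, as in [8]. So this mean is within $Mm$ of the mode for $\|\cdot\|_{\hat x}$, in every dimension.

**Remark 3.5.** There is a variant for conditions of the type used in [3]. Let $V$ be convex and $C^3$ on $\mathbb R^{p+m}$, with minimum $\hat x$. Suppose that $|\nabla^3V(x)[e,h,h]|\le R\,h^\top H(x)h$ for a fixed vector $e$ and all $x,h$. Taylor's formula on $[\hat x,x]$ gives

$$|\langle e,\nabla V(x)-H(\hat x)(x-\hat x)\rangle|\le R\,\langle\nabla V(x),x-\hat x\rangle .$$

By (3.1), $|\langle e,H(\hat x)(x_\sigma-\hat x)\rangle|\le Rs_\sigma$. For logistic regression with design vectors $a_i$, one can take $R=\max_i|\langle a_i,e\rangle|$.

We use two known facts. First, (SC) implies [17, Sect. 4.1]

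$$|\nabla^3V(x)[h_1,h_2,h_3]|\le2M\|h_1\|_x\|h_2\|_x\|h_3\|_x .$$

The second is the Brascamp–Lieb inequality [6], in the form given in [5]. Let $Y$ have density proportional to $e^{-W}$ on an open convex set, where $W$ is $C^2$ and $\nabla^2W\succ0$. Then, for locally Lipschitz $\varphi$ with $\varphi(Y)$ square integrable,

$$\operatorname{Var}\varphi(Y)\le\mathbb E\big[\nabla\varphi^\top(\nabla^2W)^{-1}\nabla\varphi\,(Y)\big]. \tag{BL}$$

*Proof of Theorem 3.2.* Extended by zero, $g$ is continuous on $\mathbb R^{p+m}$ and vanishes at infinity. The same is true of $g_\sigma$, which therefore has a positive maximum. So $\mathcal L_\sigma\neq\emptyset$.

**First step: a global inequality.** We claim that, for all $x,\zeta\in D$,

$$\|\nabla V(x)-\nabla V(\zeta)-H(\zeta)(x-\zeta)\|_\zeta^*\le M\,\langle\nabla V(x)-\nabla V(\zeta),x-\zeta\rangle. \tag{3.5}$$

The usual estimate of the left side, obtained along the segment $[\zeta,x]$, requires $M\|x-\zeta\|_\zeta<1$. We instead move $\zeta$ along a gradient flow of the right side.

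Fix $x$ and consider the following functions of $\zeta$:

$$u=x-\zeta,\qquad w=H(\zeta)^{-1}\big(\nabla V(x)-\nabla V(\zeta)\big),\qquad J=u^\top H(\zeta)w,\qquad N=\|w-u\|_\zeta .$$

The claim is $N\le MJ$. The derivative of $J$ in a direction $h$ is

$$dJ[h]=-h^\top H(\zeta)(u+w).$$

The vector $R=H(\zeta)(w-u)=\nabla V(x)-\nabla V(\zeta)-H(\zeta)u$ has derivative $-\nabla^3V(\zeta)[h,u,\cdot]$. Since $N^2=R^\top H(\zeta)^{-1}R$,

$$d(N^2)[h]=-2\nabla^3V[h,u,w-u]-\nabla^3V[h,w-u,w-u]=-\nabla^3V[h,u+w,w-u].$$

Let $\zeta_t$ solve $\dot\zeta=u+w$, starting from the given point. This vector field is $C^1$ on $D$. Along the solution,

$$\frac{dJ}{dt}=-\|u+w\|_\zeta^2\le-4J,\qquad \Big|\frac{d(N^2)}{dt}\Big|\le2MN\|u+w\|_\zeta^2=-2MN\frac{dJ}{dt}. \tag{3.6}$$

By convexity, $J(\zeta)\ge b(\zeta):=V(\zeta)-V(x)-\langle\nabla V(x),\zeta-x\rangle$. The function $b$ is convex and nonnegative, vanishes only at $x$, and tends to $+\infty$ at the boundary of $D$. Its sublevel sets are thus compact in $D$. Hence the solution exists for all $t\ge0$. By (3.6), $J(\zeta_t)\to0$, so $\zeta_t\to x$ and $N(\zeta_t)\to0$.

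For $\varepsilon>0$, (3.6) gives $|\frac d{dt}\sqrt{N^2+\varepsilon}|\le-M\frac{dJ}{dt}$. Integrating over $[0,\infty)$ and letting $\varepsilon\to0$ proves (3.5).

**Second step: proof of (i).** Put $x=X$ in (3.5) and take expectations. Jensen's inequality and (3.1) give

$$\|\nabla V(\zeta)+H(\zeta)(x_\sigma-\zeta)\|_\zeta^*\le M\big(s_\sigma-\langle\nabla V(\zeta),x_\sigma-\zeta\rangle\big).$$

As $D$ is open and convex, $x_\sigma=\mathbb EX\in D$. The choices $\zeta=\hat x$ and $\zeta=x_\sigma$ give (3.3).

**Third step: the mean Hessian.** Let $G(x)=\nabla_\psi^2V(x)$ and $W(y)=V(x_\sigma+y)+|y|^2/2\sigma^2$, so that $\nabla^2W(Y)=G(X)+\sigma^{-2}I$. We show that

$$\mathbb E\,G(X)\preceq\kappa G,\qquad\mathbb E\,[G(X)^{-1}]\preceq\kappa G^{-1}. \tag{3.7}$$

Fix $u\in\mathbb R^m\setminus\{0\}$ and a sign, and set $F(x)=\log\big(u^\top G(x)^{\pm1}u\,/\,u^\top G^{\pm1}u\big)$. For either sign, the trilinear bound gives $|dF(x)[h]|\le2M\|h\|_x$. Integrating on $[\hat x,x]$ and using the Cauchy–Schwarz inequality,

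$$|F(x)|\le2M\langle\nabla V(x),x-\hat x\rangle^{1/2}.$$

So $\mathbb E|F(X)|\le2M\sqrt m$ by (3.1).

We pass to an exponential moment by the iteration of Aida and Stroock [1]. Let $F_L$ be $F$ truncated to $[-L,L]$, and let $\Lambda(t)=\log\mathbb Ee^{tF_L(X)}$. By (BL), $\operatorname{Var}e^{tF_L(X)/2}\le t^2M^2\,\mathbb Ee^{tF_L(X)}$. Hence, for $0<t\le1$,

$$\Lambda(t)\le2\Lambda(t/2)-\log(1-t^2M^2)\le2\Lambda(t/2)-t^2\log(1-M^2).$$

Iterating from $t=1$ and using $2^j\Lambda(2^{-j})\to\mathbb EF_L(X)$, we find

$$\Lambda(1)\le\mathbb EF_L(X)-2\log(1-M^2)\le\log\kappa .$$

Fatou's lemma as $L\to\infty$ gives (3.7).

**Fourth step: proof of (ii).** For positive definite $P$ and $Q$, the number $u^\top(P+Q)^{-1}u$ is the minimum of $u_1^\top P^{-1}u_1+u_2^\top Q^{-1}u_2$ over $u_1+u_2=u$. So (BL) and (3.7) give

$$\operatorname{Var}\langle u,Y\rangle\le\min_{u_1+u_2=u}\big(\kappa\,u_1^\top G^{-1}u_1+\sigma^2|u_2|^2\big)=u^\top(\kappa^{-1}G+\sigma^{-2}I)^{-1}u .$$

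This is the lower bound on $S_\sigma$.

The upper bound follows from the Cramér–Rao argument. On any line meeting the domain of $W$,

$$\int_a^b(W''-W'^2)e^{-W}=[W'e^{-W}]_a^b\ge0$$

as soon as $a$ and $b$ lie on either side of the minimum of $W$ on that line. By monotone convergence and (3.7),

$$\mathbb E[\nabla W\nabla W^\top]\preceq\mathbb E\,\nabla^2W\preceq P:=\kappa G+\sigma^{-2}I .$$

Proposition 3.1 gives $\mathbb E[\nabla W\,Y^\top]=I$. Expanding the second moment of $Y-P^{-1}\nabla W$ yields $\operatorname{Cov}(Y)\succeq P^{-1}$, which is the upper bound on $S_\sigma$. Together with (i), it gives (3.4).

**Fifth step: proof of (iii).** Let $a=M^{-2}>1$. The likelihood of Section 3.2 satisfies (H) and (SC), with $H(\hat x)=1/a$. So (3.2) reads $\|x_\sigma-\hat x\|_{\hat x}=Ms_\sigma$.

For $m\ge2$, write $x=(t,u)\in\mathbb R\times\mathbb R^{m-1}$ and take

$$V(x)=a\big(2t-\log(t^2-|u|^2)\big)\qquad\text{on }\{t>|u|\}.$$

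The barrier $-\log(t^2-|u|^2)$ is self-concordant with constant $1$ [17, Sect. 4.3], so (SC) holds with constant $M$. Also (H) holds because $a>1$. Here $\hat x=(1,0)$, $H(\hat x)=2aI$ and $\langle\nabla V(x),x\rangle=2a(t-1)$. By (3.1), the first coordinate of $x_\sigma-\hat x$ is $s_\sigma/2a$. Hence $\|x_\sigma-\hat x\|_{\hat x}\ge Ms_\sigma/\sqrt2$. In both cases $s_\sigma\to m$ by (ii). $\square$

### 3.4. Expansion of the bias without log-concavity

Likelihoods of latent variable models often have several modes. We now write $g=g(\hat x)e^{-nv}$, where $\hat x=(\hat\theta,\hat\psi)$ is the global maximum and $n\ge1$ plays the role of the sample size. The function $v$ may depend on $n$. We assume that there are constants $r,\alpha,B>0$ such that:

- **(L1)** The closed ball of center $\hat x$ and radius $r$ lies in $\mathcal X$. On it, $v$ is $C^5$, its derivatives of orders $1$ to $5$ have norm at most $B$, and $\nabla^2v\succeq\alpha I$.
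- **(L2)** Outside this ball, $v\ge\alpha r^2/2$.
- **(L3)** For all $\theta$, $\int(1+|\psi-\hat\psi|^2+|\nabla_\theta v|)\,e^{-v}\,d\psi\le B$, the integral being taken where $v<\infty$.

Set

$$\tau^2=\frac1{n+\sigma^{-2}},\qquad\Gamma=\big(n\nabla_\psi^2v(\hat x)+\sigma^{-2}I\big)^{-1}.$$

**Theorem 3.6.** *Assume (L1)–(L3). There are $\rho,\tau_0,C>0$, depending only on $p,m,r,\alpha,B$, with the following property. If $\tau\le\tau_0$, every global maximizer of $g_\sigma$ is within $\rho$ of $\hat x$, and every $x_\sigma\in\mathcal L_\sigma$ within $\rho$ of $\hat x$ satisfies*

$$\Big|x_\sigma-\hat x+\frac12\nabla^2v(\hat x)^{-1}\sum_{i,j=1}^m\Gamma_{ij}\,\partial_{\psi_i}\partial_{\psi_j}\nabla v(\hat x)\Big|\le C\tau^4 \tag{3.8}$$

*and $\|\operatorname{Cov}(Y)-\Gamma\|\le C\tau^4$. In particular, $|x_\sigma-\hat x|\le C\min(\sigma^2,1/n)$.*

**Remark 3.7.** Once $n\ge\tau_0^{-2}$, the theorem covers all $\sigma\in(0,\infty)$. The bias is then $O(1/n)$, against a statistical error of order $n^{-1/2}$. For $\sigma^2\ge1/n$, we also get $S_\sigma\succeq\big(\frac\alpha{1+\alpha}-\frac Cn\big)I$. For $p=0$, the two ends of (3.8) are known: $\sigma\to0$ corresponds to [10], and $\sigma=\infty$ to Lindley's expansion of the posterior mean [14]. The new point is the uniformity between them.

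The proof is in Appendix A.

## 4. DEGENERATE CRITICAL POINTS AND A COUNTER EXAMPLE

### 4.1. Optimal rate when $\sigma$ goes to $0$

We now fix a likelihood whose critical points may be degenerate or non-isolated.

**Theorem 4.1.** *Let $2\le k\le l$ be integers, $k'=\max(k,3)$ and $\beta=2/(l+2-k')$.*

*(i) Let $K\subset\mathcal X$ be compact and let $\mathcal L_0$ be a nonempty compact set of critical points of $g$. Suppose that $g$ is $C^{k'}$ near $K\cup\mathcal L_0$, that its derivatives of orders $1$ to $k-1$ vanish on $\mathcal L_0$, and that, for some $c>0$,*

$$|\nabla g(x)|\ge c\,d(x,\mathcal L_0)^{l-1}\qquad\text{on }K. \tag{4.1}$$

*Then there is $C$ such that $d(x_\sigma,\mathcal L_0)\le C\sigma^\beta$ for all $\sigma\le1$ and $x_\sigma\in\mathcal L_\sigma\cap K$. If $l=2$ and $g$ is only $C^2$, this distance is $o(\sigma)$.*

*(ii) For every $m\ge2$ and every pair $(k,l)$, the exponent $\beta$ cannot be increased.*

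*(iii) Let $p=0$ and $m=1$. Suppose that $g$ is $C^l$ near $\hat x$, and that its first nonzero derivative at $\hat x$ has order $l$. If $x_\sigma\in\mathcal L_\sigma$ tends to $\hat x$ along a sequence $\sigma\to0$, then $l$ is even and $x_\sigma-\hat x=o(\sigma)$. If $g$ is $C^{l+1}$ near $\hat x$, then*

$$x_\sigma-\hat x=-\frac{g^{(l+1)}(\hat x)}{l\,g^{(l)}(\hat x)}\,\sigma^2+o(\sigma^2).$$

**Remark 4.2.** The choice $k=2$ is always allowed, and replaces the exponent $2/(l+2)$ of (1.1) by $2/(l-1)$. In dimension one, the hypotheses of [8] imply (4.1), and (iii) shows that flatness does not slow the convergence at all. In higher dimension, the proof in [8] treats $l=2$ with a definite Hessian, which also gives (4.1).

**Remark 4.3.** The order $\sigma^2$ for $l=2$ follows from [10], and the estimate $o(\sigma)$ in (iii) is close to that of [11]. Describing the zeros of a solution of the heat equation through heat polynomials is a classical method [2].

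*Proof.* **First step: upper bound.** Let $\chi$ be a smooth compactly supported cutoff, equal to $1$ near $K\cup\mathcal L_0$ and supported where $g$ has the assumed regularity. Set $\tilde g=\chi g$. Applying (2.1) to $(1-\chi)g$ gives, uniformly on $K$ and for some $c'>0$,

$$\nabla g_\sigma(x)=\mathbb E\,\nabla\tilde g(x+\sigma\xi)+O(e^{-c'/\sigma^2}). \tag{4.2}$$

Taylor's formula at the nearest point of $\mathcal L_0$ gives $\|\nabla^3\tilde g(x)\|\le C\,d(x,\mathcal L_0)^{k'-3}$ everywhere. Expand (4.2) in $\sigma\xi$ at $x_\sigma$. The linear term has mean zero. With $d=d(x_\sigma,\mathcal L_0)$, we obtain

$$c\,d^{\,l-1}\le|\nabla g(x_\sigma)|\le C\sigma^2(d+\sigma)^{k'-3}.$$

If $k'=3$, this is the claim. Otherwise $\beta\le1$, and either $d\le\sigma\le\sigma^\beta$ or $d^{\,l+2-k'}\le C\sigma^2$. If $l=2$ and $g$ is only $C^2$, the uniform continuity of $\nabla^2\tilde g$ gives $|\nabla g(x_\sigma)|=o(\sigma)$ instead.

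**Second step: optimality.** Take $p=0$ and $x=(u,w)\in\mathbb R^{m-1}\times\mathbb R$. Let $P=w^l-\lambda Q$, where $\lambda>l$ and

$$Q=\begin{cases}|u|^2(1+w)&\text{if }k=2,\\ |u|^2|x|^{k-2}&\text{if }k\ge4\text{ is even},\\ |u|^2\,w\,|x|^{k-3}&\text{if }k\text{ is odd}.\end{cases}$$

The polynomial $P$ vanishes to order $k$ at $0$. Set $g=\frac12+\varepsilon\chi P$, where $\chi$ is a radial cutoff equal to $1$ near $0$ and $\varepsilon>0$ is small.

We check (4.1) near $\mathcal L_0=\{0\}$. If $k$ is even, or if $k$ is odd and $|u|\le|w|$, differentiation gives $|\nabla_uQ|\ge|u|^{k-1}$ and $|\partial_wQ|\le C|\nabla_uQ|$. Hence $|\nabla P|\ge c(|u|^{k-1}+|w|^{l-1})$. If $k$ is odd and $|w|<|u|$, then $\partial_wQ\ge|u|^{k-1}$, so $|\partial_wP|\ge(\lambda-l)|u|^{k-1}$. This proves (4.1).

By symmetry, $\nabla_ug_\sigma(0,w)=0$. In all three cases $\partial_wQ=|u|^2q(x)$, where $q$ is a homogeneous polynomial of degree $k'-3$ with $q(0,1)=k'-2$. For fixed $t>0$, the quantity $\varepsilon^{-1}\sigma^{-\beta(l-1)}\partial_wg_\sigma(0,t\sigma^\beta)$ therefore converges as $\sigma\to0$ to

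$$\begin{cases}l\,t^{l-1}-\lambda(m-1)(k'-2)\,t^{k'-3}&\text{if }l\ne k',\\ l\,\mathbb E(t+\xi_m)^{l-1}-\lambda\,\mathbb E\,\partial_wQ\big((0,t)+\xi\big)&\text{if }l=k'.\end{cases}$$

The last expectation is a polynomial in $t$ of degree $k'-3$ with positive leading coefficient. For $\lambda$ large, the limit is thus negative at some $t_1>0$ and positive at some $t_2>t_1$. So, for all small $\sigma$, $\mathcal L_\sigma$ contains a point $(0,w)$ with $t_1\sigma^\beta\le w\le t_2\sigma^\beta$.

**Third step: dimension one.** Take $\hat x=0$, write $x=x_\sigma$, and set $a=g^{(l)}(0)/(l-1)!$ and $P_j=\mathbb E(x+\sigma\xi)^j$. By (4.2) and dominated convergence,

$$aP_{l-1}=o\big((|x|+\sigma)^{l-1}\big).$$

The monomials of $P_j$ all have the same sign. They include $x^j$, and also $(j-1)!!\,\sigma^j$ if $j$ is even, or $j!!\,x\sigma^{j-1}$ if $j$ is odd. If $l$ were odd, we would have $P_{l-1}\ge c(|x|+\sigma)^{l-1}$, a contradiction. So $l$ is even and $|P_{l-1}|\ge c|x|(|x|+\sigma)^{l-2}$, which forces $x=o(\sigma)$.

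With one more derivative and $b=g^{(l+1)}(0)/l!$, we get $aP_{l-1}+bP_l=o(\sigma^l)$. Since $P_{l-1}=(l-1)!!\,x\sigma^{l-2}(1+o(1))$ and $P_l=(l-1)!!\,\sigma^l(1+o(1))$, we conclude that $x=-(b/a)\sigma^2+o(\sigma^2)$. $\square$

### 4.2. A counter example at a global maximum

In the examples above, the critical point of $g$ is not a maximum. The next one attains the exponent $2/(l-1)$ at a global maximum which is the only critical point.

**Proposition 4.4.** *Let $l\ge2$ be even, $p=0$, $m=2$ and $g(u,w)=\exp(-w^l-u^2e^w)$. For every $\sigma>0$, $\mathcal L_\sigma$ is a single point $(0,w_\sigma)$, and the SAEM algorithm converges to it almost surely. The family $(w_\sigma)_{\sigma>0}$ is bounded, and*

$$w_\sigma\sim-(\sigma^2/l)^{1/(l-1)}\qquad\text{as }\sigma\to0 .$$

**Remark 4.5.** Let $l\ge6$ and rotate the coordinates by $\pi/4$, which commutes with the smoothing. Both pure second derivatives of $g$ at $0$ become $-1$. The statement of [8, Thm. 3.5] would then give $O(\sqrt\sigma)$, whereas the bias has exact order $\sigma^{2/(l-1)}$. As $l$ is arbitrary, a condition along the coordinate axes guarantees no fixed positive exponent. The gap is in [8, App. A.2], where the Hessian is taken to be definite.

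*Proof.* Let $q(w)=e^{-w^l}(1+2\sigma^2e^w)^{-1/2}$ and $Z=w+\sigma\xi_2$. A Gaussian integration gives

$$g_\sigma(u,w)=\mathbb E\Big[q(Z)\exp\Big(-\frac{u^2e^Z}{1+2\sigma^2e^Z}\Big)\Big].$$

So all critical points have $u=0$. The function $q$ is log-concave. Its smoothing $g_\sigma(0,\cdot)$ is therefore log-concave; it is also analytic and vanishes at infinity. Hence it has exactly one critical point $w_\sigma$.

We have $0\le-(\log q)'(w)-lw^{l-1}\le1/2$. Proposition 3.1 applied to $q$, with $\zeta=0$, gives $l\,\mathbb EX^l\le1+\mathbb E|X|/2$. So $w_\sigma=\mathbb EX$ is bounded. By (4.2), $w_\sigma\to0$ as $\sigma\to0$. Since $\partial_w\Delta g(0)=-2$,

$$0=\partial_wg(0,w_\sigma)+\frac{\sigma^2}2\partial_w\Delta g(0,w_\sigma)+O(\sigma^4)=-l\,w_\sigma^{l-1}(1+o(1))-\sigma^2(1+o(1)).$$

It remains to check the hypotheses of the SAEM convergence theorem, with the usual step sizes $\gamma_j$. The sufficient statistic is $\psi$ and the maximization step is the identity. The regularity and moment conditions hold because $0<g\le1$. Only the almost sure boundedness of the iterates needs an argument.

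Let $U=1-\log g_\sigma\ge1$. Then $\nabla^2U\preceq\sigma^{-2}I$, and $U\to\infty$ at infinity because $g$ is integrable. The iteration is $\bar\psi_{j+1}=\bar\psi_j+\gamma_jY_j$. With $\mathbb E_j$ the expectation given the past,

$$\mathbb E_jY_j=-\sigma^2\nabla U(\bar\psi_j),\qquad\mathbb E_j\,e^{|Y_j|^2/4\sigma^2}\le2/g_\sigma(\bar\psi_j).$$

Jensen's inequality gives $\mathbb E_j|Y_j|^2\le4\sigma^2U(\bar\psi_j)$, so $\mathbb E_jU(\bar\psi_{j+1})\le(1+2\gamma_j^2)U(\bar\psi_j)$. As $\sum\gamma_j^2<\infty$, the supermartingale convergence theorem shows that $U(\bar\psi_j)$, hence $\bar\psi_j$, is almost surely bounded. $\square$

## 5. CONCLUSION

For self-concordant negative log-likelihoods, the bias of exponentialization is at most $Ms_\sigma$ standard errors, and this constant is exact. For regular likelihoods which need not be log-concave, it is $O(\min(\sigma^2,1/n))$. In large samples, there is thus no need to slow the algorithm with a very small variance. At degenerate critical points, the optimal exponent is $2/(l+2-\max(k,3))$ for $m\ge2$, and $2$ for smooth likelihoods of one variable. These results concern the limit and the local EM speed. They do not address the cost of the simulation step, which may also depend on $\sigma$.

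## APPENDIX A. PROOF OF THEOREM 3.6

Take $\hat x=0$ and $g(0)=1$. Constants depend only on $p,m,r,\alpha,B$. We have $v(x)\ge\frac\alpha2\min(|x|,r)^2$ everywhere, and $v(x)\le B|x|^2/2$ for $|x|\le r$. We call a quantity *negligible* if it is $O(e^{-c/\tau^2})$. Since $n\le\tau^{-2}$ and $\sigma^{-2}\le\tau^{-2}$, multiplication by either factor preserves this property.

### A.1 First step: Localization

Let $\rho\le r/4$ and $x_\sigma\in\mathcal L_\sigma$ with $|x_\sigma|\le\rho$. Set $W(y)=nv(x_\sigma+y)+|y|^2/2\sigma^2$ and $c_0=r^2\min(\alpha,4)/32$. Then

$$W(y)\ge v(x_\sigma+y)+c_0(\tau^{-2}-1)\qquad\text{for }|y|\ge r/2 .$$

For $|y|\le\rho$, we have $W(y)\le(2B+1)\rho^2\tau^{-2}$. We fix $\rho$ so that $(2B+1)\rho^2\le c_0/2$, which gives $\int_{|y|<r/2}e^{-W}\ge c\,e^{-c_0/2\tau^2}$. By (L3),

$$\mathbb E\big[(1+|Y|^2+|\nabla_\theta v(X)|)\,\mathbf 1_{|Y|\ge r/2}\big]\quad\text{is negligible.} \tag{A.1}$$

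Let $\mathbb E_0$ be the expectation conditional on $|Y|<r/2$. By (2.1) and (A.1), $\mathbb E_0Y$ and $\mathbb E_0\nabla_\theta v(X)$ are negligible. The conditional density is negligible on the sphere $|y|=r/2$. So the divergence theorem shows that

$$\mathbb E_0\nabla W,\qquad\mathbb E_0[\nabla W\,Y^\top]-I,\qquad\mathbb E_0[\nabla W\,Y_iY_j] \tag{A.2}$$

are negligible. As $\nabla W=n\nabla_\psi v(X)+Y/\sigma^2$, the whole vector $\mathbb E_0\nabla v(X)$ is negligible.

On the ball $|y|<r/2$, we have $\nabla^2W\succeq\min(\alpha,1)\tau^{-2}I$. Applying (BL) to the coordinates of $Y$, and then to $|Y|^2$, gives

$$\mathbb E_0|Y|^2\le C\tau^2,\qquad\mathbb E_0|Y|^4\le C\tau^4 .$$

### A.2 Second step: Expansion

Expanding $\mathbb E_0\nabla v(x_\sigma+Y)$ to first order gives $|\nabla v(x_\sigma)|\le C\tau^2$. By (L1), $|x_\sigma|\le C\tau^2$. Therefore, for $|y|<r/2$,

$$\nabla W(y)=n\nabla_\psi v(x_\sigma)+\Gamma^{-1}y+\frac n2\nabla_\psi^3v(x_\sigma)[y,y,\cdot]+n\,O(\tau^2|y|+|y|^3).$$

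Note that $\|\Gamma\|\le C\tau^2$ and $n\tau^2\le1$. Inserting the expansion in the third quantity of (A.2) gives $\Gamma^{-1}\mathbb E_0[Y\,Y_iY_j]=O(n\tau^4)$. So the third moments of $Y$ under $\mathbb E_0$ are $O(\tau^4)$. Inserting it in the second quantity then gives $\Gamma^{-1}\mathbb E_0[YY^\top]=I+O(n\tau^4)$, so that

$$\mathbb E_0[YY^\top]=\Gamma+O(\tau^4).$$

With (A.1) and $\mathbb EY=0$, this proves the claim on $\operatorname{Cov}(Y)$.

We now expand $\mathbb E_0\nabla v(x_\sigma+Y)$ to third order and use these moments:

$$\nabla v(x_\sigma)+\frac12\sum_{i,j}\Gamma_{ij}\,\partial_{\psi_i}\partial_{\psi_j}\nabla v(x_\sigma)=O(\tau^4).$$

Since $|x_\sigma|\le C\tau^2$, we can replace $\nabla v(x_\sigma)$ by $\nabla^2v(0)x_\sigma$, and evaluate the third derivatives at $0$, at a cost $O(\tau^4)$. This is (3.8).

### A.3 Third step: Location of the global maximizers

Let $x_\sigma=(\theta,\bar\psi)$ maximize $g_\sigma$. Set $\delta=\alpha\rho^2/32$, so that $v(x)\ge\delta$ for $|x|\ge\rho/4$.

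Suppose first that $n\sigma^2\ge1$. Then $n\ge1/(2\tau_0^2)$. From $g_\sigma(x_\sigma)\ge g_\sigma(0)$ we get

$$\int e^{-W}\ge\int_{|y|\le r/\sqrt n}e^{-(B+1)n|y|^2/2}\,dy=c\,n^{-m/2}.$$

By (L3),

$$\mathbb E\big[(1+|\bar\psi+Y|)\,\mathbf 1_{|X|\ge\rho/4}\big]\le Cn^{m/2}e^{-(n-1)\delta},$$

which is less than $\min(1,\rho/4)$ if $\tau_0$ is small. The event $|X|<\rho/4$ then has positive probability, so $|\theta|<\rho/4$. Moreover $|\bar\psi|=|\mathbb E(\bar\psi+Y)|\le\rho/2$. Hence $|x_\sigma|\le\rho$.

Suppose now that $n\sigma^2<1$. Then $\sigma^2\le2\tau_0^2$. With $a=(1+Bn\sigma^2)^{-m/2}$, we have

$$g_\sigma(0)\ge a-\mathbb P(\sigma|\xi|>r),\qquad g_\sigma(x)\le e^{-n\delta}+\mathbb P(\sigma|\xi|>\rho/2)\quad\text{for }|x|>\rho .$$

Here $a\ge(1+B)^{-m/2}$, and also $a\ge e^{-n\delta/2}$ once $mB\sigma^2\le\delta$. So

$$a-e^{-n\delta}\ge(1+B)^{-m/2}(1-e^{-\delta/2}).$$

For small $\tau_0$, this exceeds the sum of the two probabilities. Then $g_\sigma(x)<g_\sigma(0)$ whenever $|x|>\rho$, and again $|x_\sigma|\le\rho$. $\square$
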